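# A Rank Argument for the Consistency of the Naive One-Class Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The naive One-Class algorithm of Muñoz and Moguerza estimates a density level set of prescribed probability by thresholding a sparsity measure. We give a short and complete proof of its consistency theorem, using one pair of set inclusions, the law of large numbers and dominated convergence. The density is assumed to satisfy a mild non-flatness condition. The order property of the sparsity measure is required to hold at the sample points, and convergence is obtained on every set of finite measure. We show by examples that the published statement is false if either of these last two provisos is dropped. The same argument gives a necessary and sufficient condition for convergence under every finite absolutely continuous measure when the order property is assumed only at fixed points.

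## 1 Introduction

A high density region can be estimated without estimating the density, provided that the points can be ranked correctly. Muñoz and Moguerza [6] (see also [7]) built their naive One-Class algorithm on this observation. Their main result, Theorem 1 of [6], says that for a measure $\mu$ absolutely continuous with respect to Lebesgue measure, the estimated region converges in $\mu$-measure to the level set $S=\{f\ge\alpha\}$ of probability $\nu$, and that it captures the mode. Their proof introduces a reference point on the boundary of $S$ and derives two limits involving it and the threshold. It then shows that the density at the threshold observation converges to $\alpha$. Several of these steps are left to the reader.

The proof given here never studies the threshold. A point is accepted exactly when its rank among the sample scores is below $\nu$, and the error in that rank is at most the proportion of observations wrongly ordered with respect to the point.

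Ranks have been used in this problem before. Zhao and Saligrama [11] and Root et al. [10] prove almost sure convergence of nearest neighbour ranks for smooth densities, using sample splitting, Chernoff bounds and McDiarmid's inequality. The closest argument is Lemma 2 of Qian et al. [9], which applies the law of large numbers to a score that orders points *exactly* as the density does; see also [4]. Our proof adds an error term to that argument, so that pairwise agreement in probability is enough. Bounding rank errors by discordant pairs is a classical device [2]. For thresholds taken from quantiles of density values, and for rates in the kernel case, see [3,1].

Read literally, the statement in [6] is false, so two points have to be made explicit.

- Sparsity measures are defined there by comparing *fixed* points, but the proof also compares with a *sample* point. We state this use of the definition as a hypothesis.
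- If $\mu$ is infinite, convergence can be guaranteed only on sets of finite measure. This restriction appears in one step of the proof in [6], but not in the statement.

Section 2 contains the theorem and its proof, which uses no result from [6]. Section 3 gives a counterexample for each of the two points and determines when the fixed-point definition is enough. Section 4 checks the hypotheses for kernel and nearest neighbour measures. Section 5 is a summary.

## 2 The Naive One-Class Algorithm and Its Consistency

Let $s_n=(x_1,\dots,x_n)$ be an iid sample from a density $f$ on $\mathbb R^d$. We write $P$ for the law with density $f$, $P_n$ for the empirical measure and $\lambda$ for Lebesgue measure. The symbols $\Pr$ and $E$ refer to the sample, and "w.h.p." means with probability tending to one. All functions are Borel measurable.

Fix $0<\nu<1$ and a level set $S=\{f\ge\alpha\}$ with $P(S)=\nu$; necessarily $\alpha>0$. Given a real function $M$, put $g_n(x)=M(x,s_n)$. The algorithm is as follows.

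**Naive One-Class Algorithm** [6]

1. Let $\rho_n$ be the $\lceil\nu n\rceil$-th smallest of $g_n(x_1),\dots,g_n(x_n)$.
2. Return $R_n=\{x: g_n(x)\le\rho_n\}$.

The error is measured by $d_\mu(R_n,S)=\mu(R_n\Delta S)$. A good score is small where $f$ is large, so the points wrongly ordered with respect to $x$ form the set

$$D_n(x)=\{y: f(y)<f(x),\ g_n(y)\le g_n(x)\}\ \cup\ \{y: f(y)>f(x),\ g_n(y)\ge g_n(x)\}.$$

**Definition 1. Sparsity Measures.** *(a) $M$ is a **sparsity measure** if $\Pr(y\in D_n(x))\to0$ for all $x,y$. (b) $M$ is a **sparsity measure on the sample** if, for all $x$,*

$$E\,P_n(D_n(x))=\frac1n\sum_{i=1}^n\Pr(x_i\in D_n(x))\longrightarrow0 .$$

Part (a) is the definition of [6] in our notation. Part (b) is the same requirement with an observation in place of $y$. If $M$ is symmetric in the sample, it reads $\Pr(x_1\in D_n(x))\to0$.

In [6], regularity of $f$ is assumed but not specified. We need only the following.

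**Definition 2. Regularity.** *The density $f$ is **regular** if $\lambda(B)=0$, where*

$$B=\{x: P(f>f(x))\le\nu\le P(f\ge f(x))\}.$$

*Remark 1.* Either of two usual assumptions implies regularity.

(i) Suppose that $\lambda(f=t)=0$ for all $t>0$. Then $P(f>f(x))=P(f\ge f(x))$, and this quantity is uniform on $[0,1]$ when $x$ has law $P$. Hence $P(B)=0$. Since $B\subset\{f>0\}$, also $\lambda(B)=0$.

(ii) Suppose that $f$ is continuous and $\lambda(f=\alpha)=0$. If $f(x)\ne\alpha$, the set on which $f$ lies strictly between $f(x)$ and $\alpha$ is open and non-empty. It therefore has positive probability, which gives $x\notin B$. Hence $B=\{f=\alpha\}$.

**Theorem 1.** *Let $f$ be regular and let $M$ be a sparsity measure on the sample. Then:*

1. *$\Pr(x\in R_n\Delta S)\to0$ for every $x\notin B$.*
2. *If $\mu\ll\lambda$ and $\mu(C)<\infty$, then $E\,\mu\big((R_n\Delta S)\cap C\big)\to0$. In particular, if $\mu$ is finite, $d_\mu(R_n,S)\to0$ in mean and in probability.*
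3. *Any global mode of $f$ lies in $S$, and w.h.p. in $R_n$.*

*Proof.* 1. Fix $x\notin B$ and let $r_n=P_n(g_n<g_n(x))$ be its rank. By the choice of $\rho_n$, we have $x\in R_n$ if and only if $r_n<\nu$. By the definition of $D_n(x)$,

$$\{f>f(x)\}\setminus D_n(x)\ \subset\ \{g_n<g_n(x)\}\ \subset\ \{f\ge f(x)\}\cup D_n(x).\tag{1}$$

Apply $P_n$ to (1). The term $P_n(D_n(x))$ tends to $0$ in mean, and the law of large numbers applies to the fixed sets $\{f>f(x)\}$ and $\{f\ge f(x)\}$. Thus

$$P(f>f(x))-o_p(1)\ \le\ r_n\ \le\ P(f\ge f(x))+o_p(1),\tag{2}$$

where $o_p(1)$ denotes a term tending to $0$ in probability. Since $x\notin B$, there are two cases.

- If $P(f\ge f(x))<\nu=P(f\ge\alpha)$, then $x\in S$. By (2), $r_n<\nu$ w.h.p., that is, $x\in R_n$.
- If $P(f>f(x))>\nu=P(f\ge\alpha)$, then $x\notin S$. By (2), $r_n>\nu$ w.h.p., so $x\notin R_n$.

2. Since $\mu(B)=0$, Fubini's theorem and dominated convergence give

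$$E\,\mu\big((R_n\Delta S)\cap C\big)=\int_C\Pr(x\in R_n\Delta S)\,d\mu(x)\longrightarrow0 .$$

3. A global mode $m$ lies in $S$ because $S\neq\emptyset$. If $m$ were in $B$, then $B$ would contain $\{f=f(m)\}=\{f\ge f(m)\}$, a set of probability at least $\nu$. This contradicts regularity, so part 1 applies to $m$. □

Unlike the proof in [6], this one allows ties among the scores and does not require $\nu n$ to be an integer.

## 3 Sharpness of the Hypotheses

We first show that the two provisos of the introduction cannot be omitted.

*Example 1. Definition 1(a) alone is not enough.* Take any regular $f$ and any sparsity measure $M_0$ with values in $(0,1)$. Put

$$M(x,s_n)=M_0(x,s_n)-I(x\in\{x_1,\dots,x_n\}),$$

where $I$ is the indicator function. A fixed point is almost surely not an observation, so $M$ satisfies Definition 1(a). But $g_n$ is negative on the sample and positive elsewhere. Hence $\rho_n<0$, the set $R_n$ is finite, and $d_P(R_n,S)=\nu$ for every $n$.

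*Example 2. Finite measure is needed.* Let $f$ be the standard normal density on $\mathbb R$, let $J_n=[n,n+1]$, and put

$$M(x,s_n)=-f(x)-I(x\in J_n).$$

For $n>x$ we have $D_n(x)\subset J_n$, so both parts of Definition 1 hold. The score is below $-1$ on $J_n$ and above $-1$ elsewhere. Since $E\,P_n(J_n)\to0$, w.h.p. $\rho_n>-1$ and hence $J_n\subset R_n$. As $S$ is bounded, $d_\lambda(R_n,S)\ge1$ w.h.p.

The inclusions (1) also tell us exactly which sparsity measures, in the original sense, satisfy the theorem.

**Theorem 2.** *Let $f$ be regular and let $M$ satisfy Definition 1(a). The conclusions of Theorem 1 hold if and only if $P(R_n)\to\nu$ in probability.*

*Proof.* For necessity, take $\mu=P$ and use $|P(R_n)-\nu|\le d_P(R_n,S)$.

For sufficiency, fix $x\notin B$. By dominated convergence,

$$E\,P(D_n(x))=\int\Pr(y\in D_n(x))\,dP(y)\longrightarrow0.\tag{3}$$

Applying $P$ to (1) therefore shows that (2) holds with $q_n=P(g_n<g_n(x))$ in place of $r_n$. In the first case of the proof of Theorem 1 we get $q_n<P(R_n)$ w.h.p., and in the second $q_n>P(R_n)$ w.h.p.

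Since $R_n$ is a sublevel set of $g_n$, the inequality $q_n<P(R_n)$ forces $x\in R_n$, and $q_n>P(R_n)$ forces $x\notin R_n$. This proves part 1. Parts 2 and 3 follow from it as before. □

The condition in Theorem 2 is essentially "fact 1" in the proof in [6]. It is inferred there from the $\nu$-property, which concerns $P_n(R_n)$ rather than $P(R_n)$. Example 1 shows that this inference can fail. Theorem 1 does not assume the condition, but proves it.

*Remark 2.* Suppose that $\rho_n$ is computed from the values of $g_n$ on a second, independent sample whose size tends to infinity, with empirical measure $P'_n$. Then $E\,P_n'(D_n(x))=E\,P(D_n(x))$, which tends to $0$ by (3). The proof of Theorem 1 thus applies to this variant of the algorithm under Definition 1(a) alone.

## 4 Kernel and Nearest Neighbour Measures

This section is not needed for Theorem 1. It shows that, for two standard measures considered in [6], neither proviso causes any loss when $\mu$ is Lebesgue measure. By a *kernel estimator* we mean

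$$\hat f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-x_i}{h}\Big),$$

where $K$ is a bounded probability density, $h\to0$ and $nh^d\to\infty$. Let $d_k(x)$ be the $k$-th smallest of the distances $\|x-x_i\|$. The proof below uses the classical mean and variance computation [8] and the link between $d_k$ and the uniform kernel [5].

**Proposition 1.** *Let $f$ be bounded and continuous, with $\lambda(f=\alpha)=0$. Let $g_n$ be either a strictly decreasing function of a kernel estimator, or $d_k$ with $k\to\infty$ and $k/n\to0$. Then both parts of Definition 1 hold, and $d_\lambda(R_n,S)\to0$ in probability.*

*Proof.* For each $c>0$ there is a kernel estimator $\hat f_n$ such that the set $L_n=\{\hat f_n\ge c\}$ satisfies

$$u\in L_n,\quad w\notin L_n\quad\Longrightarrow\quad g_n(u)<g_n(w).\tag{4}$$

This is clear for the first choice of $g_n$. For the second, let $K$ be uniform on the closed unit ball, of volume $v$, and define $h$ by $nvh^d=k/c$. Then $L_n=\{d_k\le h\}$.

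At every $x$, the mean of $\hat f_n(x)$ is $\int K(u)f(x-hu)\,du\to f(x)$, and its variance is at most $\|K\|_\infty\|f\|_\infty/(nh^d)$. So $\hat f_n(x)\to f(x)$ in probability. This remains true when $x_1$ is set equal to a fixed point $y$, since doing so changes $\hat f_n$ by at most $\|K\|_\infty/(nh^d)$.

If $f(x)\ne f(y)$, take $c$ strictly between these two values. By (4), $\Pr(y\in D_n(x))\to0$, both unconditionally and given $x_1=y$. The first limit is Definition 1(a). Integrating the second against $dP(y)$ and using symmetry gives Definition 1(b). By Remark 1, Theorem 1 now applies.

Next take $c=\alpha/2$ and a point $u$ with $c<f(u)<\alpha$. W.h.p. $u\in L_n$ and, by Theorem 1, $u\notin R_n$. On this event (4) gives $R_n\subset L_n$. Hence, for any ball $C$,

$$d_\lambda(R_n,S)\le\lambda\big((R_n\Delta S)\cap C\big)+\frac1c\int_{\mathbb R^d\setminus C}(\hat f_n+f)\,d\lambda .$$

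The first term tends to $0$ in mean by Theorem 1. The mean of $\int_{\mathbb R^d\setminus C}\hat f_n\,d\lambda$ is the probability that $x_1+hU\notin C$, where $U$ has density $K$ and is independent of $x_1$. This probability tends to $1-P(C)$. The mean of the right-hand side therefore tends to $2(1-P(C))/c$, which is arbitrarily small for large $C$. Markov's inequality completes the proof. □

## 5 Conclusions

For a regular density and a sparsity measure on the sample, the consistency of the naive One-Class algorithm on sets of finite measure follows from the inclusions (1). Applied to the empirical measure, they locate the rank of almost every point on the correct side of $\nu$, and integration does the rest. Applied to $P$, they show that under the original fixed-point definition the same conclusion holds exactly when $P(R_n)\to\nu$ in probability. The unrestricted statement fails in general. It does hold in Lebesgue measure for the kernel and nearest neighbour measures under the assumptions of Proposition 1.

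## References

1. B. Cadre, B. Pelletier and P. Pudlo. *Estimation of density level sets with a given probability content.* Journal of Nonparametric Statistics, 25(1):261-272, 2013.
2. P. Diaconis and R.L. Graham. *Spearman's footrule as a measure of disarray.* Journal of the Royal Statistical Society B, 39(2):262-268, 1977.
3. R.J. Hyndman. *Computing and graphing highest density regions.* The American Statistician, 50(2):120-126, 1996.
4. R.J. Hyndman and D.T. Frazier. *Anomaly detection using surprisals.* arXiv:2603.09318, 2026.
5. D.S. Moore and J.W. Yackel. *Consistency properties of nearest neighbor density function estimators.* The Annals of Statistics, 5(1):143-154, 1977.
6. A. Muñoz and J.M. Moguerza. *A Naive Solution to the One-Class Problem and Its Extension to Kernel Methods.* CIARP 2005, LNCS 3773:193-204, Springer, 2005.
7. A. Muñoz and J.M. Moguerza. *Estimation of High-Density Regions Using One-Class Neighbor Machines.* IEEE Trans. on Pattern Analysis and Machine Intelligence, 28(3):476-480, 2006.
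8. E. Parzen. *On estimation of a probability density function and mode.* The Annals of Mathematical Statistics, 33(3):1065-1076, 1962.
9. J. Qian, J. Root, V. Saligrama and Y. Chen. *A Rank-SVM Approach to Anomaly Detection.* arXiv:1405.0530, 2014.
10. J. Root, V. Saligrama and J. Qian. *Learning Minimum Volume Sets and Anomaly Detectors from KNN Graphs.* arXiv:1601.06105, 2016.
11. M. Zhao and V. Saligrama. *Anomaly Detection with Score functions based on Nearest Neighbor Graphs.* Advances in Neural Information Processing Systems 22, 2009. arXiv:0910.5461.
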